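# Losses Whose Bayes Estimators Converge to a Maximum a Posteriori Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bassett and Deride showed that Bayes estimators for shrinking 0-1 losses can escape to infinity instead of approaching a maximum a posteriori (MAP) estimator. They ruled this out by a level-set condition on the posterior. We ask which losses make such a condition unnecessary. Among all sequences of bounded losses that are nondecreasing in the estimation error, we characterize those that recover a MAP estimator for every posterior with a given modulus of continuity at one mode. Rescalings of a single loss can achieve this if and only if the modulus satisfies the Dini condition, and one explicit loss serves for all Dini moduli. For posteriors on $\mathbb R^n$ that are Hölder of order $\alpha$ at a mode, a loss with tail exponent $\beta$ succeeds exactly when $n\le\beta<n+\alpha$.

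## 1 Introduction

This article determines which loss functions justify the description of MAP estimation as a limit of Bayes estimation. The usual choice is the 0-1 loss on a shrinking ball. Bassett and Deride [2] gave a continuous posterior with a unique mode for which that choice fails. They also proved that it succeeds when some upper level set of the posterior is bounded and has an interior point. Their repair keeps the loss and restricts the posterior at infinity. We leave the posterior unrestricted at infinity and ask what is then required of the loss.

Theorem 5.3 answers this question for bounded losses that are nondecreasing in the distance. It gives three conditions on the losses that together are necessary and sufficient. One consequence is that the losses

$$\ell_*^\nu(\theta,z)=\frac{\nu^n\|\theta-z\|^n}{1+\nu^n\|\theta-z\|^n},\qquad \theta,z\in\mathbb R^n, \tag{1}$$

recover a MAP estimator for every upper semi-continuous posterior that is Dini continuous at one of its modes. This includes the counterexample of [2]. These losses also succeed whenever the level-set condition holds. No rescaled loss of this kind can go beyond the Dini condition (Theorem 5.5). Light-tailed losses, such as the Gaussian one, fail even for smooth posteriors (Theorem 5.4).

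The reason is that a density can come close to its maximum far from the origin only on sets of small volume. A loss detects this if it keeps some weight on errors of fixed size. That weight must tend to zero, but slowly.

Several authors have studied the limit in question. Heinrich [9] showed that no single loss has the mode as its Bayes estimator, and Gneiting [8] discusses the mode as a limit of such estimators. Dimitriadis, Patton and Schmidt [7, Thm. 2.4] prove convergence for log-concave kernels and Lipschitz densities on the line. Such densities vanish at infinity, so they satisfy the level-set condition. Brand [4] treats rescaled, compactly supported gain functions for smooth posteriors on compact parameter sets. Modes defined by small balls in metric spaces are analyzed in [10, 11]. For log-concave models, Burger and Lucka [5] and Pereyra [13] represent the MAP estimator as an exact Bayes estimator for a loss built from the model.

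In the present paper the losses do not depend on the model, and no decay or shape is imposed on the posterior. To our knowledge, the losses that work in this generality have not been identified before. We borrow two ideas. The use of a slowly vanishing perturbation to control optimizers is the viscosity principle of variational analysis [1]. Our counterexamples combine the escaping bumps of [2] with the classical gliding hump argument.

Section 2 sets up the estimation problem, and Section 3 introduces the classes of posteriors and the three conditions. Section 4 proves that the conditions are necessary. Section 5 proves that they are sufficient and derives the consequences.

As in [2], sequences are indexed by a superscript $\nu$. We write $\mathbb B(\theta,r)$ for an open Euclidean ball, $s_n$ for the volume of $\mathbb B(0,1)$, and $\wedge,\vee$ for minimum and maximum.

## 2 Bayesian Background

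Fix an observation $x$, and let $f=\pi(\cdot|x)$ be the posterior density on $\mathbb R^n$. A MAP estimator chooses a maximizer, or *mode*, of $f$. A Bayes estimator for a loss $\ell$ chooses a minimizer of $\theta\mapsto\int\ell(\theta,z)f(z)\,dz$. The 0-1 loss $L^c$ equals $0$ when $\|\theta-z\|<1/c$ and equals $1$ otherwise.

A *radial loss* has the form $\ell(\theta,z)=\rho(\|\theta-z\|)$, where $\rho$ is bounded, nondecreasing and not constant on $(0,\infty)$. Bayes estimators are unaffected if we apply an increasing affine map to $\rho$, or change it at countably many points. We may therefore assume that

$$\rho(t)=\sigma\big((0,t]\big)$$

for a probability measure $\sigma$ on $(0,\infty)$. Then $\ell=\int L^{1/r}\,\sigma(dr)$, so radial losses are the mixtures of 0-1 losses.

For a nonnegative integrable function $f$, put

$$F_f(\theta,r)=\int_{\mathbb B(\theta,r)}f(z)\,dz,\qquad G_f(\theta)=\int F_f(\theta,r)\,\sigma(dr).$$

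The function $G_f$ is linear in $f$, and $0\le G_f\le\int f$. When $f$ is a density, the expected loss is $1-G_f$. In that case $G_f$ is not identically zero, and by dominated convergence it is continuous and vanishes at infinity. Bayes estimators therefore exist, and they are the maximizers of $G_f$.

For a sequence $\ell^\nu$ of radial losses we write $\rho^\nu$, $\sigma^\nu$ and $G_f^\nu$. We say that $\ell^\nu$ **recovers the MAP of $f$** if every sequence $\hat\theta^\nu\in\operatorname{argmax}G_f^\nu$ is bounded and all of its limit points are modes of $f$. If the mode is unique, this says that $\hat\theta^\nu$ converges to it.

## 3 Conditions on Densities and Losses

### 3.1 Two classes of densities

A *modulus* is a continuous nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes only at $0$ and satisfies $\omega(2r)\le D\omega(r)$ for some constant $D$. The last property holds for powers and for concave functions. A modulus is *Dini* if

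$$\int_0^1\frac{\omega(r)}{r}\,dr<\infty.$$

Let $\mathcal D_\omega$ be the class of upper semi-continuous densities $f:\mathbb R^n\to[0,\infty)$ for which there are a mode $\theta^*$ and a constant $A>0$ with

$$f(\theta^*)-f(z)\le A\,\omega(\|z-\theta^*\|)\quad\text{for all }z. \tag{2}$$

Since $f\ge0$, it is enough to check (2) near $\theta^*$. We write $\mathcal D_\alpha$ when $\omega(r)=r^\alpha$ with $\alpha>0$. An upper semi-continuous density that is $C^2$ near one of its modes belongs to $\mathcal D_2$.

Let $\mathcal L$ be the class of upper semi-continuous densities $f$, possibly taking the value $\infty$, such that $\{f>\lambda\}$ has an interior point for every $\lambda<\sup f$ and is bounded for some such $\lambda$. This class contains the densities covered by the level-set theorem of [2].

### 3.2 Three conditions on the losses

Fix a modulus $\omega$ and radial losses $\ell^\nu$. For $0<w\le1\le R$, define

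$$m^\nu(w)=\int_{(0,w)}r^n\,\sigma^\nu(dr),\qquad q^\nu(w)=\int_{(0,w)}\omega(r)\,r^n\,\sigma^\nu(dr),$$

$$H^\nu(w,R)=\int_{[w,R]}(r\wedge1)^n\,\sigma^\nu(dr),\qquad J^\nu(R)=\sup_{t\ge R}\big[\rho^\nu(t+R)-\rho^\nu(t)\big].$$

The conditions are as follows.

- **(C1)** For all $w$, $R$ and $\epsilon>0$, we have $H^\nu(w,R)<\epsilon\,m^\nu(w)$ for all large $\nu$.
- **(C2)** For each $\epsilon>0$ there are $w,R$ such that $q^\nu(w)<\epsilon\,H^\nu(w,R)$ for all large $\nu$.
- **(C3)** There are $C,w,R_0,\nu_0$ such that $J^\nu(R)\le C\,H^\nu(w,R)$ for all $R\ge R_0$ and $\nu\ge\nu_0$.

Condition (C1) says that small balls dominate balls of moderate size. Condition (C2) says that the moderate balls still outweigh the error made by averaging over small ones. Condition (C3) excludes a steep rise of the loss at a large distance. Only (C2) involves $\omega$. The inequalities in (C2) and (C3) remain true if $w$ is decreased, and the one in (C2) remains true if $R$ is increased.

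The 0-1 losses $L^\nu$ satisfy (C1) and (C3), and they violate (C2) for every modulus. Now add a small multiple of a fixed 0-1 loss:

$$\ell^\nu=L^\nu+\gamma_\nu\,\nu^{-n}L^1,\qquad\gamma_\nu>0. \tag{3}$$

For $\nu>1/w$, the quantities $m^\nu,q^\nu,H^\nu,J^\nu$ are proportional to $1,\omega(1/\nu),\gamma_\nu,0$. Hence (3) satisfies all three conditions exactly when $\gamma_\nu\to0$ and $\omega(1/\nu)/\gamma_\nu\to0$. In particular, the conditions can be met for any given modulus.

## 4 Counterexamples

We first show that the 0-1 loss can fail for an elementary analytic posterior. On $\mathbb R^2$, let $f$ be proportional to $e^{-P}$, where

$$P(z_1,z_2)=\frac{z_1^2+z_2^2}{(1+z_1^2)^5}+(1+z_1^2)^3z_2^4. \tag{4}$$

The integral of $e^{-P}$ in $z_2$ is $O((1+z_1^2)^{-3/4})$, so $e^{-P}$ is integrable. Its only mode is the origin, and the Hessian there is nonsingular.

With $r=1/\nu$, a Bayes estimator for $L^\nu$ minimizes the average of $1-e^{-P}$ over $\mathbb B(\theta,r)$. On any bounded set, $1-e^{-P(z)}\ge\kappa\|z\|^2$ for some $\kappa>0$. So the average is at least $\kappa r^2/2$ when $\theta$ ranges over a bounded set. At $\theta=(r^{-2/7},0)$, however, the average is $O(r^{16/7})$. Hence $\|\hat\theta^\nu\|\to\infty$.

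The next theorem gives a counterexample for every sequence of losses that violates one of the conditions.

**Theorem 4.1.** *Suppose that one of (C1), (C2), (C3) fails. Then there is a continuous $f\in\mathcal D_\omega$ with unique mode $0$ such that, for infinitely many $\nu$, some maximizer of $G_f^\nu$ has norm greater than $1$. If $\omega(r)=r^2$, then $f$ can be taken $C^\infty$ with nonsingular Hessian at $0$.*

Normalization does not affect maximizers, so we work with unnormalized functions. Let $\chi(t)=\exp(-t/(1-t))$ for $0\le t<1$, and $\chi(t)=0$ for $t\ge1$. This function is smooth, Lipschitz and nonincreasing, and $\chi(t)\le1-t$ on $[0,1]$. For $\delta\in(0,1]$, put

$$g(z)=\chi\big(\omega(\|z\|)/\omega(\delta)\big).$$

Then $g$ vanishes outside $\mathbb B(0,\delta)$, equals $1$ only at the origin, and satisfies (2). It is smooth with nonsingular Hessian at $0$ when $\omega(r)=r^2$.

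The function $g$ is radially nonincreasing, and $\omega(\|z\|)\ge\omega(r)/D$ when $\|z\|\ge r/2$. With $b=(1-2^{-n})/D$, it follows that

$$F_g(\theta,r)\le F_g(0,r)\le s_nr^n\Big(1-b\,\frac{\omega(r)}{\omega(\delta)}\Big)\qquad\text{for all }\theta\text{ and }r\le\delta. \tag{5}$$

A *bump* is a smooth, compactly supported function with values in $[0,1)$. A function is *admissible* if it is the sum of $g$ and finitely many bumps whose supports are pairwise disjoint and do not meet $\mathbb B(0,3)$. We say that $u$ *defeats* $\ell^\nu$ if the margin

$$\max_\theta G_u^\nu(\theta)-\max_{\|\theta\|\le1}G_u^\nu(\theta)$$

is positive. The following lemma is proved in Appendix A.

**Lemma 4.2.** *Suppose that (C1) holds and that (C2) or (C3) fails. Then $\delta$ can be chosen so that the following holds. Let $u$ be admissible, with $\int u\le s_n+1$ and support in $\mathbb B(0,T)$, where $T\ge3$. For all $\eta\in(0,1]$ and $\nu_1$, there are $\nu\ge\nu_1$ and a bump $v$ supported outside $\mathbb B(0,T)$ such that $\int v\le\eta$ and $u+v$ defeats $\ell^\nu$.*

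*Proof of Theorem 4.1.* Suppose first that (C1) holds. Starting from $u^0=g$, apply the lemma repeatedly. This gives $u^j=u^{j-1}+v^j$ that defeats $\ell^{\nu_j}$ with some margin $\gamma_j>0$. We arrange that $\nu_j$ increases, that the supports of the $v^j$ tend to infinity, and that

$$\int v^j\le2^{-j}\min\{1,\gamma_1,\dots,\gamma_{j-1}\}.$$

The sum $u=g+\sum_jv^j$ is locally finite and integrable, and its only mode is $0$. Since $0\le G^{\nu_j}_{u-u^j}\le\gamma_j/2$, the function $u$ defeats every $\ell^{\nu_j}$. Take $f=u/\int u$.

Now suppose that (C1) fails. Then there are $w,R,\epsilon$ with

$$H^\nu(w,R)\ge\epsilon\,m^\nu(w) \tag{6}$$

for infinitely many $\nu$. We may assume $R\ge3$. Choose $y$ with $\|y\|=R+4$. Let $\phi$ be smooth and radially nonincreasing about $y$, equal to $1$ on $\mathbb B(y,R)$ and to $0$ outside $\mathbb B(y,R+1)$.

Let $\|\theta\|\le1$ and $w\le r\le R+5$. For $0<t<1$, the set $\{\phi>t\}$ is a ball centered at $y$ that neither contains $\mathbb B(\theta,r)$ nor lies inside it. Its intersection with $\mathbb B(\theta,r)$ therefore has strictly smaller volume than its intersection with $\mathbb B(y,r)$. Integrating in $t$ and using compactness, we find $\kappa>0$ such that

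$$F_\phi(y,r)-F_\phi(\theta,r)\ge4\kappa$$

for all these $\theta$ and $r$.

Choose $\delta$ with $s_n\delta^n\le\kappa$, and choose $h\in[\frac12,1)$ with $(1-h)s_n\le\kappa\epsilon$. The function $u=g+h\phi$ is admissible, and for $\|\theta\|\le1$,

$$F_u(y,r)-F_u(\theta,r)\ge\begin{cases}-(1-h)s_nr^n,& r<w,\\ \kappa,& w\le r\le R+5,\\ 0,& r>R+5.\end{cases}$$

The last line holds because $\mathbb B(y,r)$ then contains the support of $u$. Whenever (6) holds, integration gives

$$G_u^\nu(y)-G_u^\nu(\theta)\ge\kappa\big(H^\nu(w,R)-\epsilon\,m^\nu(w)\big)\ge0.$$

So $G_u^\nu$ has a maximizer of norm greater than $1$. ∎

## 5 Convergence Results

We start with an estimate for the contribution of large balls.

**Lemma 5.1.** *Let $f$ be a density, let $\|\theta-\theta_0\|\le2R$, and put $\tau(R)=\int_{\|z-\theta_0\|\ge R}f(z)\,dz$. Then*

$$\int_{(R,\infty)}\big[F_f(\theta,r)-F_f(\theta_0,r)\big]\,\sigma^\nu(dr)\le2\tau(R)J^\nu(R).$$

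*Proof.* By Fubini's theorem, the left side equals

$$\int\big[\rho^\nu(R\vee\|z-\theta_0\|)-\rho^\nu(R\vee\|z-\theta\|)\big]f(z)\,dz.$$

The bracket is nonpositive when $\|z-\theta_0\|\le R$. It never exceeds $2J^\nu(R)$, because its two arguments are at least $R$ and differ by at most $2R$. ∎

**Theorem 5.2.** *If (C1) and (C3) hold, then $\ell^\nu$ recovers the MAP of every $f\in\mathcal L$. If (C2) also holds, then $\ell^\nu$ recovers the MAP of every $f\in\mathcal D_\omega$.*

*Proof.* We omit the subscript $f$. Take $C,R_0,\nu_0$ from (C3). Throughout, $\nu\ge\nu_0$ and $w$ is no larger than the value in (C3).

*Boundedness.* If $f\in\mathcal D_\omega$, let $\theta_0=\theta^*$. If $f\in\mathcal L$, choose $\lambda\in(0,\sup f)$ such that $\{f>\lambda\}$ is bounded, and let $\theta_0$ be an interior point of this set. In both cases $f$ is bounded away from zero near $\theta_0$. Hence there is $a>0$ with

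$$F(\theta_0,r)\ge4a(r\wedge1)^n\quad\text{for all }r>0.$$

Given $w$, take $R_1\ge R_0$ so large that $\tau(R_1)\le aw^n$ and $2C\tau(R_1)\le a$. Consider any $\theta$ with $R:=\|\theta-\theta_0\|/2\ge R_1$. For $w\le r\le R$, the ball $\mathbb B(\theta,r)$ misses $\mathbb B(\theta_0,R)$, so

$$F(\theta,r)\le\tau(R)\le a(r\wedge1)^n.$$

These radii contribute at least $3aH^\nu(w,R)$ to $G^\nu(\theta_0)-G^\nu(\theta)$. By Lemma 5.1 and (C3), the radii $r>R$ contribute at least $-aH^\nu(w,R)$. Therefore

$$G^\nu(\theta_0)-G^\nu(\theta)\ge\int_{(0,w)}\big[F(\theta_0,r)-F(\theta,r)\big]\,\sigma^\nu(dr)+2aH^\nu(w,R). \tag{7}$$

If $f\in\mathcal D_\omega$, then (2) and $f\le f(\theta^*)$ bound the integral below by $-As_nq^\nu(w)$. Apply (C2) with $\epsilon=a/(As_n)$. For $w$ small enough and $R_1$ large enough, (7) is then positive for all large $\nu$, simultaneously for all $R\ge R_1$.

If $f\in\mathcal L$, choose $w$ so that $f>\lambda$ on $\mathbb B(\theta_0,w)$. Enlarge $R_1$ so that $f\le\lambda$ outside $\mathbb B(\theta_0,R_1)$. The integrand in (7) is then positive, and (C1) gives $\sigma^\nu((0,w))>0$ for large $\nu$.

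In both cases, all maximizers of $G^\nu$ eventually lie in $\mathbb B(\theta_0,2R_1)$.

*Limit points.* Suppose that $\theta'$ is not a mode, and choose $f(\theta')<\lambda_1<\lambda_2<\sup f$. In either class, $\{f>\lambda_2\}$ has an interior point $\theta_1$. By upper semi-continuity, we can choose $w$ so that $f<\lambda_1$ on $\mathbb B(\theta',2w)$ and $f>\lambda_2$ on $\mathbb B(\theta_1,w)$.

Fix $R\ge R_0$ with $\|\theta'-\theta_1\|+w\le2R$. We have $\sigma^\nu([w,R])\le w^{-n}H^\nu(w,R)$. So for all $\theta\in\mathbb B(\theta',w)$, Lemma 5.1 and (C3) give

$$G^\nu(\theta_1)-G^\nu(\theta)\ge(\lambda_2-\lambda_1)s_n\,m^\nu(w)-(w^{-n}+2C)H^\nu(w,R).$$

By (C1), this is positive for large $\nu$. Thus $\theta'$ is not a limit point of maximizers. ∎

The two directions combine to give the main result.

**Theorem 5.3.** *For a modulus $\omega$ and radial losses $\ell^\nu$, the following are equivalent.*

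*(i) Conditions (C1), (C2) and (C3) hold.*

*(ii) In every Bayesian model, and for every $x$ with $\pi(\cdot|x)\in\mathcal D_\omega$, each sequence of Bayes estimates $\hat\theta^\nu(x)$ is bounded and all of its limit points are MAP estimates.*

*(iii) In every Bayesian model, and for every $x$ such that $\pi(\cdot|x)\in\mathcal D_\omega$ is continuous and has a unique mode, each sequence $\hat\theta^\nu(x)$ converges to $\hat\theta_{MAP}(x)$.*

*Proof.* Theorem 5.2 shows that (i) implies (ii), and (ii) implies (iii). If (i) fails, take the density of Theorem 4.1 as the prior, together with a likelihood that does not depend on $\theta$. The posterior equals the prior, so (iii) fails for every $x$. ∎

We now specialize to the *rescalings* $\ell^\nu(\theta,z)=\rho(\nu\|\theta-z\|)$ of one radial loss. Put $K=1-\rho$. The function $K$ is regularly varying with index $-\beta$ if it is positive and $K(rt)/K(t)\to r^{-\beta}$ as $t\to\infty$, for each $r>0$. In that case Karamata's theorem [3, §1.5] states that

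$$\int_0^Ts^{p-1}K(s)\,ds\sim\frac{T^pK(T)}{p-\beta}\qquad\text{as }T\to\infty,\text{ for }p>\beta.$$

**Theorem 5.4.** *Let $\alpha>0$.*

*(i) Suppose that $K$ is regularly varying with index $-\beta<0$. The rescalings of $\rho$ recover the MAP of every $f\in\mathcal D_\alpha$ if and only if*

$$n\le\beta<n+\alpha.$$

*(ii) If $\int r^{n+\alpha}\,\sigma(dr)<\infty$, they fail to recover the MAP of some $f\in\mathcal D_\alpha$.*

*Proof.* (i) We have $\sigma^\nu((r,\infty))/K(\nu)\to r^{-\beta}$. Thus $\sigma^\nu/K(\nu)$ converges weakly to $\beta r^{-\beta-1}dr$ on each compact interval in $(0,\infty)$. In particular,

$$\frac{H^\nu(w,R)}{K(\nu)}\to\beta\int_w^R(r\wedge1)^nr^{-\beta-1}\,dr, \tag{8}$$

which is finite, and is positive when $w<R$. Since $J^\nu(R)\le K(\nu)$ and $H^\nu(\frac12,R)\ge H^\nu(\frac12,1)$ for all $R\ge1$, condition (C3) holds.

Next, for every $p>0$,

$$\frac1{K(\nu)}\int_{(0,w)}r^p\,\sigma^\nu(dr)\to\begin{cases}\infty,&p\le\beta,\\[2pt] \dfrac{\beta\,w^{p-\beta}}{p-\beta},&p>\beta.\end{cases} \tag{9}$$

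For $p\le\beta$, this follows by restricting the integral to $[w',w)$ and letting $w'\downarrow0$. For $p>\beta$, apply Karamata's theorem to the identity

$$\int_{(0,w)}r^p\,\sigma^\nu(dr)=p\,\nu^{-p}\int_0^{\nu w}s^{p-1}K(s)\,ds-w^p\,\sigma\big([\nu w,\infty)\big).$$

Compare (8) with (9). Taking $p=n$ shows that (C1) holds exactly when $\beta\ge n$. Taking $p=n+\alpha$ shows that (C2) holds exactly when $\beta<n+\alpha$.

(ii) For fixed $w$ and $R$, the quantity $\nu^{n+\alpha}q^\nu(w)$ tends to $\int r^{n+\alpha}\,\sigma(dr)>0$, whereas

$$\nu^{n+\alpha}H^\nu(w,R)\le\nu^{n+\alpha}\sigma\big([\nu w,\infty)\big)\to0.$$

So (C2) fails. ∎

For example, the Gaussian loss $\rho(t)=1-e^{-t^2}$ fails for a $C^\infty$ posterior with a unique, nondegenerate mode. The Geman–McClure loss $\rho(t)=t^2/(1+t^2)$ succeeds on $\mathcal D_2$ exactly in dimensions one and two. In particular, it recovers the mode in example (4).

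The exponent $\beta=n$ works for every $\alpha$. The next theorem shows that the loss (1) handles every modulus that any rescaled radial loss can handle.

**Theorem 5.5.** *For a modulus $\omega$, the following are equivalent.*

*(i) The rescalings of some radial loss recover the MAP of every $f\in\mathcal D_\omega$.*

*(ii) The losses (1) recover the MAP of every $f\in\mathcal D_\omega\cup\mathcal L$.*

*(iii) The modulus $\omega$ is Dini.*

*Proof.* Assume (iii), and let $\rho(t)=t^n/(1+t^n)$. The previous proof gives (C1) and (C3). Since $\rho'(t)\le nt^{-n-1}$,

$$\nu^nq^\nu(w)\le n\int_0^w\frac{\omega(r)}r\,dr.$$

By (8), $\nu^nH^\nu(w,1)\to n\log(1/w)$. Taking $w$ small gives (C2), and Theorem 5.2 gives (ii). Clearly (ii) implies (i).

Assume (i). Then (C1) and (C2) hold by Theorem 4.1, and we use them along $\nu=2^k$. For $k\in\mathbb Z$, let

$$V_k=\int_{(0,2^k)}r^n\,\sigma(dr).$$

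This sequence is nondecreasing. It tends to $0$ as $k\to-\infty$, and to some $V_\infty\in(0,\infty]$ as $k\to\infty$. We have $\nu^nm^\nu(\frac12)=V_{k-1}$ and $\nu^nH^\nu(\frac12,1)\ge V_k-V_{k-1}$. Hence (C1) gives

$$V_k/V_{k-1}\to1\quad\text{as }k\to\infty. \tag{10}$$

Apply (C2) with $\epsilon=1$. By decreasing $w$, we may assume that $w=2^{-N}$ and $R<2^N$ for an integer $N$. Split the integral defining $q^\nu(w)$ into dyadic intervals. For all $k$ greater than some $k_0$, we obtain

$$\sum_{i\ge N}\omega(2^{-i-1})\,(V_{k-i}-V_{k-i-1})\le\nu^nq^\nu(w)\le\nu^nH^\nu(w,R)\le V_{k+N}-V_{k-N}.$$

Sum over $k_0<k\le l$. Each increment of $V$ occurs at most $2N$ times on the right, so

$$\sum_{i\ge N}\omega(2^{-i-1})\,(V_{l-i}-V_{k_0-i})\le2N\,V_{l+N}.$$

Divide by $V_l$ and let $l\to\infty$. By (10) and Fatou's lemma,

$$\sum_{i\ge N}\omega(2^{-i-1})\Big(1-\frac{V_{k_0-i}}{V_\infty}\Big)\le2N.$$

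The factor in parentheses is nonnegative and tends to $1$ as $i\to\infty$. Therefore $\sum_{i\ge0}\omega(2^{-i})<\infty$, which is equivalent to (iii). ∎

The counterexample of [2] equals $1-\sqrt{|2\theta|}$ near its unique mode, so it belongs to $\mathcal D_{1/2}$. Its Bayes estimators for the losses (1) therefore converge to the MAP estimator. The Dini threshold is specific to rescalings, since the losses (3) can be tuned to any one modulus.

We finish by identifying which mode the losses (1) select when there are several. For a density $f$ with finite maximum $M$, define

$$E(\theta)=\int_{\mathbb R^n}\frac{M\,\mathbf 1_{\{\|z\|<1\}}-f(\theta+z)}{\|z\|^n}\,dz\ \in[-1,\infty].$$

At a mode, $E$ is an increasing affine function of the logarithmic Laplacian of $f$ [6]. For a uniform density on a body, $-E$ is proportional to O'Hara's renormalized potential [12]. Sakata [14] studies how the maximizers of related potentials move with a parameter. The uniqueness argument below applies the radial-function formula of [12, Lemma 2.19] to each level set of $f$.

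**Theorem 5.6.** *Let $f\in\mathcal D_\omega$ for a Dini modulus $\omega$, and let $\hat\theta^\nu$ be Bayes estimates for the losses (1). Then every limit point of $\hat\theta^\nu$ minimizes $E$. If $f$ is quasiconcave, then $E$ has a unique minimizer, which is a mode, and the whole sequence converges to it.*

*Proof.* By (2), $E(\theta^*)<\infty$. By upper semi-continuity, $E=\infty$ at every point that is not a mode.

Define $E^\nu$ in the same way as $E$, but with denominator $\nu^{-n}+\|z\|^n$. Then $E^\nu+\nu^nG_f^\nu$ is constant, so $E^\nu$ is continuous and is minimized by $\hat\theta^\nu$. The part of $E^\nu$ from $\|z\|<1$ increases with $\nu$. The part from $\|z\|\ge1$ exceeds its limit by an amount between $0$ and $\nu^{-n}$. Hence $E^\nu\to E$ pointwise, and $E^\nu\ge E^k-k^{-n}$ for $\nu\ge k$.

If $\hat\theta^\nu\to\theta'$ along a subsequence, then along that subsequence, for all $k$ and $\theta$,

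$$E^k(\theta')-k^{-n}\le\liminf_\nu E^\nu(\hat\theta^\nu)\le E(\theta).$$

Letting $k\to\infty$ shows that $\theta'$ minimizes $E$. Such a limit point exists because the sequence is bounded by Theorem 5.5.

Now let $f$ be quasiconcave. For $0<t<M$, the set $\{f\ge t\}$ is closed and convex, with nonempty interior and finite volume. It is therefore compact. For a mode $\theta$ and a unit vector $\xi$, put

$$d_\theta(t,\xi)=\max\{s\ge0:f(\theta+s\xi)\ge t\}.$$

This is a concave function of $\theta$ on the convex set of modes, and

$$f(\theta+s\xi)=\int_0^M\mathbf 1_{\{s\le d_\theta(t,\xi)\}}\,dt. \tag{11}$$

Use polar coordinates, and apply Tonelli's theorem separately on $s<1$ and on $s\ge1$. This gives

$$E(\theta)=-\int_0^M\!\!\int_{\|\xi\|=1}\log d_\theta(t,\xi)\,d\xi\,dt.$$

Suppose that $\theta_0\ne\theta_1$ both minimize $E$, and let $\theta$ be their midpoint. Then

$$\log d_\theta\ge\log\frac{d_{\theta_0}+d_{\theta_1}}2\ge\frac{\log d_{\theta_0}+\log d_{\theta_1}}2.$$

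Minimality forces equality almost everywhere, so $d_{\theta_0}=d_{\theta_1}$ almost everywhere. By (11), $f(\theta_0+z)=f(\theta_1+z)$ for almost every $z$. This is impossible, because a probability density cannot be periodic. The minimizer is thus unique, and the bounded sequence $\hat\theta^\nu$ converges to it. ∎

**Corollary 5.7.** *Suppose that, for each $x$, the posterior is upper semi-continuous and log-concave and has a mode in the interior of its support. Then there is one MAP estimator to which every sequence of Bayes estimators for the losses (1) converges pointwise.*

*Proof.* A log-concave density is quasiconcave and is locally Lipschitz in the interior of its support. So Theorem 5.6 applies with $\omega(r)=r$. ∎

The 0-1 losses do not have this property. For the uniform posterior on a closed ball, every point of the ball is the limit of some sequence of their Bayes estimates. The losses (1) select the center.

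## A Proof of Lemma 4.2

Put $\Gamma=s_n+2$. If (C2) fails, there is $\epsilon>0$ such that, for all $w$ and $R$,

$$q^\nu(w)\ge\epsilon\,H^\nu(w,R) \tag{12}$$

for infinitely many $\nu$. In that case choose $\delta$ so that $s_nb/\omega(\delta)\ge1+\Gamma/\epsilon$. Otherwise take $\delta=1$.

Given $u,T,\eta,\nu_1$, choose $w\le\delta$ with $s_n(2w)^n\le\eta/2$. Let $\psi$ be smooth, with $\mathbf 1_{\mathbb B(0,w)}\le\psi\le\mathbf 1_{\mathbb B(0,2w)}$. In both cases below, $v$ contains a term $h\psi(\cdot-y)$, where $h<1$ is chosen last. For $\|\theta\|\le1$, write

$$\Delta(r)=F_{u+v}(y,r)-F_{u+v}(\theta,r).$$

It suffices to bound $\int\Delta\,d\sigma^\nu$ below by a positive number that does not depend on $\theta$.

We will have $u+v=g$ on $\mathbb B(0,2)$, as well as $u+v\le1$ and $\int(u+v)\le\Gamma$. Together with (5), these facts give

$$\Delta(r)\ge\frac{s_nb}{\omega(\delta)}\,\omega(r)r^n-(1-h)s_n\quad(r<w),\qquad\Delta(r)\ge-\Gamma(r\wedge1)^n\quad(r>0). \tag{13}$$

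*Case 1: (C2) fails.* Take $\|y\|=T+3$, $R=2T+3$ and $v=h\psi(\cdot-y)$. By (C1), $m^\nu(w)>0$ for large $\nu$, and hence $q^\nu(w)>0$. Choose $\nu\ge\nu_1$ with this property and with (12).

For $r>R$, the ball $\mathbb B(y,r)$ contains the support of $u+v$, so $\Delta(r)\ge0$. By (12) and (13),

$$\int\Delta\,d\sigma^\nu\ge\Big(1+\frac\Gamma\epsilon\Big)q^\nu(w)-\Gamma H^\nu(w,R)-(1-h)s_n\ge q^\nu(w)-(1-h)s_n.$$

This is positive when $h$ is close to $1$.

*Case 2: (C3) fails.* Here we add a distant mass that pulls the estimator toward $y$. Fix a bump $\varphi$ supported in $\mathbb B(0,1)$, with $\mu=\int\varphi\in(0,\eta/2]$. The failure of (C3) gives $\nu\ge\nu_1$, $R\ge2T+12$ and $t_0\ge R$ such that

$$\sigma^\nu\big((t_0,t_0+R]\big)>\frac{8\Gamma}\mu\,H^\nu(w,R).$$

One of the four quarters of this interval, say $I=(t,t+R/4]$ with $t\ge R$, satisfies

$$\mu\,\sigma^\nu(I)>2\Gamma H^\nu(w,R)\ge0.$$

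For a unit vector $\xi$, put

$$y=\tfrac R2\,\xi,\qquad p=y+(t-1)\xi,\qquad v=h\psi(\cdot-y)+\varphi(\cdot-p).$$

The two terms of $v$ have disjoint supports outside $\mathbb B(0,T)$, so $v$ is a bump, and $\int v\le\eta$.

For $r>R$, the ball $\mathbb B(y,r)$ contains the supports of $u$ and $\psi(\cdot-y)$. Since $R\ge12$, every $z\in\mathbb B(p,1)$ satisfies

$$\|z-y\|<t,\qquad\|z-\theta\|>t+R/2-3\ge t+R/4.$$

It follows that $\Delta(r)\ge0$ for all $r>R$, and that $\Delta(r)\ge\mu$ for $r\in I$. Using (13) for $r\le R$, we obtain

$$\int\Delta\,d\sigma^\nu\ge\mu\,\sigma^\nu(I)-\Gamma H^\nu(w,R)-(1-h)s_n\ge\tfrac12\mu\,\sigma^\nu(I)-(1-h)s_n.$$

This is again positive when $h$ is close to $1$. ∎
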